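# Bounding Macro Causal Effects in a Cyclic C-DMG over ADMGs with Unconfounded Treatments

Claude

*Autonomous unpublished manuscript*

## Abstract

Grouping the variables of an acyclic causal model into clusters can create cycles, and a macro causal effect may fail to be identifiable when a treatment cluster lies on one. This paper determines how much such a cycle can hide. We consider finite-valued variables, positive distributions, and cluster-directed mixed graphs (C-DMGs) whose treatments are sequentially unconfounded. Cycles, cluster sizes and all other confounding are unrestricted. We prove that the interventional distribution lies in a Kullback–Leibler ball whose center and radius are explicit functions of the C-DMG and the observational distribution. No knowledge of the causal order of the variables is needed. For one treatment cluster and no covariates, the radius is at most $\bar d\log(1/p)$. Here $p$ is the probability of the treatment value, and $\bar d$ is a squared Hellinger-type measure of association between the treatment and its parents on the cycle. The radius is the best possible function of the quantities it uses whenever a cycle through exactly one treatment cluster leads to the outcome. If that cycle has length two and its clusters have self-loops, some distributions have an identified set that fills the whole ball, up to any prescribed error. This happens with $N$ binary treatment variables and associations of order $N^{-1/2}$, and that order is optimal for treatment values of probability at least $2^{-N}$.

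## 1 Introduction

An epidemiologist may know that medication and health status influence each other without knowing which recorded variable acts on which. A cluster-directed mixed graph (C-DMG) expresses this kind of knowledge. Its vertices are clusters of variables of an unknown acyclic directed mixed graph (ADMG), and it may contain cycles. The effect of whole clusters on other clusters is called a macro causal effect.

Work on these effects has concentrated on point identification. Anand et al. (2023) treated acyclic cluster graphs. Ferreira and Assaad (2025) showed that the do-calculus remains sound when the clusters form cycles. Yvernes (2025) and Yvernes et al. (2025) studied cyclic cluster graphs further, the latter giving an atomically complete calculus for known cluster sizes. To recognize failures of identification, Ferreira and Assaad add a bidirected edge between any two clusters of a strongly connected component and look for a hedge, which they call an SC-hedge. Forré and Mooij (2020) use a similar device for models with true feedback.

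This leaves open what the data say about an effect once a cycle obstructs its identification. If the cycle really behaved like a hidden confounder, only the natural bounds of Robins (1989) and Manski (1990) would remain. Those bounds are wide even when treatment and outcome are independent. Jung and Kang (2026) give divergence bounds for the confounded setting, which depend on the propensity score. One could instead enumerate the possible causal orders, in the spirit of Maathuis et al. (2009), but their number grows exponentially with the cluster sizes.

The closest earlier result comes from the theory of directed information (Massey, 1990; Massey and Massey, 2005; Raginsky, 2011). For two unconfounded clusters, it bounds the divergence between $\Pr(y\mid x)$ and $\Pr(y\mid do(x))$ by the mutual information $I$, on average over $x$. For a given $x$, this yields the radius $I/\Pr(x)$. That is of little use for an intervention such as "always treat", whose probability is typically exponentially small in the size of the cluster.

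We obtain a radius that is logarithmic in $1/\Pr(x)$ and show that it cannot be improved. For finite-valued variables and positive distributions, our contributions are the following.

- For every C-DMG with sequentially unconfounded treatments, we confine the interventional distribution to an explicit Kullback–Leibler ball (Theorem 1). The radius vanishes when the treatments are conditionally independent of their parents on cycles.
- We show that the radius is attained in the limit, for every value of the quantities on which it depends, whenever the graph contains a feedback loop (Theorem 2). With one treatment cluster and no confounding between clusters, this is exactly the case in which there is an SC-hedge (Proposition 1).
- For a feedback loop of length two with self-loops, we construct single observational distributions whose identified sets approximate the entire ball (Theorem 3). We deduce the order of the cluster size at which a weak association can conceal a large effect.

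Section 2 fixes the setting. Section 3 gives the bound and its optimality. Section 4 concerns the whole ball and the size of the clusters, and Section 5 discusses limitations. The proofs are in the appendix.

## 2 Notation and Definitions

A *model* is an acyclic structural causal model with a finite set $\mathbb V$ of finite-valued observed variables and mutually independent exogenous variables. Its ADMG has an edge $V\to V'$ when $V$ is an argument of the function that determines $V'$. It has an edge $V\leftrightarrow V'$ when the two functions share an exogenous argument. A function may be constant in an argument, and a variable may take only one value.

**Definition 1 (C-DMG and compatibility).** A C-DMG $\mathcal G^c$ is a graph with directed and bidirected edges whose vertices, called clusters, partition $\mathbb V$. Cycles and self-loops are allowed. A model is *compatible* with $\mathcal G^c$ if its observational distribution is positive and each edge of its ADMG appears, with the same type and direction, between the corresponding clusters.

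Ferreira and Assaad also require every edge of $\mathcal G^c$ to come from an edge of the ADMG. This makes no difference here. One can add to each cluster two one-valued variables, placed before and after all other variables, and let them carry the missing edges.

Fix disjoint sets of treatment clusters and outcome clusters. Let $\mathbb X$ and $\mathbb Y$ be the variables they contain, and fix a value $x$ of $\mathbb X$.

**Definition 2 (Identified set).** The identified set of a distribution $\Pr$ consists of the distributions $\Pr(y\mid do(x))$ of all compatible models that induce $\Pr$.

To isolate the cost of cycles, we work under the following assumption.

**Assumption 1 (Sequentially unconfounded treatments).** The strongly connected components of $\mathcal G^c$ are listed in a topological order $\mathbb S_1,\dots,\mathbb S_m$. For every $k$, no bidirected path within $\mathbb S_1\cup\dots\cup\mathbb S_k$ joins a non-treatment cluster of $\mathbb S_k$ to a treatment cluster.

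The assumption holds whenever no bidirected edge joins a treatment cluster to a non-treatment cluster. It also allows a treatment to be confounded with clusters in earlier components. Before checking it, one may delete all clusters that are not ancestors of an outcome.

For each $k$ we use four sets of variables:

- $\mathbb W_k$, the variables of $\mathbb S_1,\dots,\mathbb S_{k-1}$;
- $\mathbb X_k$, the treatment variables of $\mathbb S_k$;
- $\mathbb U_k$, the other variables of $\mathbb S_k$;
- $\mathbb R_k\subseteq\mathbb U_k$, the variables whose cluster is a parent of a treatment cluster of $\mathbb S_k$. We call them the *feedback parents*.

Lowercase letters denote values, and treatment variables inside $w_k$ are always set to $x$. We write $\mathrm{KL}(a\|b)=\sum a\log(a/b)$, with natural logarithms, and $\mathrm{TV}(a,b)=\frac12\sum|a-b|$.

## 3 Bounding Macro Causal Effects in a C-DMG over ADMGs

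We first define the center and the radius of the ball. We then state the bound, and finally give a graphical condition under which the radius is optimal.

### 3.1 The no-feedback distribution and the feedback radius

The center is the answer one would obtain by supposing that the treatments come first in their components.

**Definition 3 (No-feedback distribution).**
$$
\widetilde\Pr_x(u_1,\dots,u_m)=\prod_{k=1}^m \Pr(u_k\mid x_k,w_k).
$$

For a single treatment cluster in $\mathbb S_k$ and an outcome outside $\mathbb W_k$, its marginal is the adjustment formula $\sum_{w_k}\Pr(w_k)\Pr(y\mid x,w_k)$.

The radius measures how different the feedback parents look under other treatment values.

**Definition 4 (Profile and radius).** Let $\Pr$ be a positive distribution of a pair $(\mathbb X,\mathbb R)$, and let $p=\Pr(x)$. The *dissimilarity* of a treatment value $x'$ is
$$
d(x')=1-\Big(\sum_r\sqrt{\Pr(r\mid x)\Pr(r\mid x')}\Big)^2\in[0,1].
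$$
List the values other than $x$ as $x^1,\dots,x^M$ in order of decreasing dissimilarity. Put $z_0=p$ and $z_i=z_{i-1}+\Pr(x^i)$. The *profile* is the nonincreasing function $\varphi$ on $[p,1]$ that equals $d(x^i)$ on $[z_{i-1},z_i)$. The *radius* is
$$
B=\int_p^1\frac{\varphi(z)}{z}\,dz=\sum_{i=1}^M d(x^i)\log\frac{z_i}{z_{i-1}} .
$$
In a C-DMG, let $B_k(w_k)$ be the radius of $(\mathbb X_k,\mathbb R_k)$ under $\Pr(\cdot\mid w_k)$. It is zero if either set is empty. The *feedback radius* is
$$
B_x=\sum_{k=1}^m\sum_{w_k}\widetilde\Pr_x(w_k)\,B_k(w_k).
$$

Writing $\bar d=\max_{x'}d(x')$, we have
$$
B\le\bar d\,\log(1/p).\tag{1}
$$
Neither definition refers to the order of the variables, or even to the way a cluster is divided into variables.

### 3.2 The bound

**Theorem 1 (Bound on macro causal effects).** Under Assumption 1, every compatible model satisfies
$$
\mathrm{KL}\big(\widetilde\Pr_x\,\big\|\,\Pr(\cdot\mid do(x))\big)\le B_x ,
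$$
where both distributions are over all non-treatment variables. The same inequality holds for their marginals on $\mathbb Y$. In particular, for every event $E$,
$$
\big|\Pr(E\mid do(x))-\widetilde\Pr_x(E)\big|\le\sqrt{B_x/2}.
$$

**Example 1.** Consider $C_{\mathbb X}\rightleftarrows C_{\mathbb Y}$ without confounding between the two clusters, as in Figure 3(a) of Ferreira and Assaad (2025). Theorem 1 gives
$$
\mathrm{KL}\big(\Pr(\cdot\mid x)\,\big\|\,\Pr(\cdot\mid do(x))\big)\le\bar d\,\log\frac1{\Pr(x)}.
$$
Now replace the edge $C_{\mathbb Y}\to C_{\mathbb X}$ by a hidden confounder. Any distribution that dominates $\Pr(x,\cdot)$ is then possible (Manski, 1990), and the divergence can reach $\log(1/\Pr(x))$ even when $\bar d=0$. The factor $\bar d$ is what separates a cycle from a confounder.

**Example 2.** Consider $C_{\mathbb R}\rightleftarrows C_{\mathbb X}\to C_{\mathbb Y}$ with $C_{\mathbb R}\leftrightarrow C_{\mathbb Y}$, as in Figure 3(c) of the same paper. The center is $\Pr(y\mid x)$. The radius involves only the association between $C_{\mathbb X}$ and $C_{\mathbb R}$, so the outcome may be strongly associated with both.

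Suppose that $\Pr(x)=0.1$, $\bar d=0.01$, and $\Pr(E\mid x)=0.3$ for an outcome event $E$. The divergence bound, applied to the indicator of $E$, places $\Pr(E\mid do(x))$ in $[0.20,0.41]$. The natural bounds are $[0.03,0.93]$.

The theorem can also be used after identification steps. Suppose the distribution of all remaining variables under an intervention on some of the treatment clusters is identified. It is the observational distribution of a model on the remaining clusters, so Assumption 1 is needed only for that subgraph.

### 3.3 Optimality of the radius: a graphical condition

**Definition 5 (Feedback loop).** A feedback loop is a directed cycle
$$
C\to A_1\to\dots\to A_l\to C,\qquad l\ge1,
$$
in which $C$ is a treatment cluster, no $A_i$ is a treatment cluster, and $A_1$ has a directed path to an outcome cluster that avoids the treatments. The path may have length zero.

Recall that a hedge (Shpitser and Pearl, 2006) is a pair $F'\subseteq F$ of bidirected-connected forests with the same roots. The forest $F$ meets the treatments, $F'$ does not, and the roots are ancestors of the outcomes once the edges into the treatments are removed. An SC-hedge is a hedge in the graph obtained by adding bidirected edges between distinct clusters of each strongly connected component.

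**Proposition 1.** Suppose there is one treatment cluster and no bidirected edge between distinct clusters. Then there is an SC-hedge if and only if there is a feedback loop. If there is neither, then $\Pr(y\mid do(x))=\widetilde\Pr_x(y)$ in every compatible model.

With a feedback loop, the radius is exact for every profile.

**Theorem 2 (Optimality of the radius).** Suppose that $\mathcal G^c$ satisfies Assumption 1 and has a feedback loop through $C$. Let $0<p<1$, let $\varphi:[p,1]\to[0,1]$ be nonincreasing, and put $\beta=\int_p^1\varphi(z)\,dz/z$. There is a sequence of compatible models, with cluster sizes allowed to grow, each with a treatment value $x$ and an outcome event $E$, such that:

1. the other treatment clusters, and the components preceding that of $C$, are constant;
2. $\Pr(x)\to p$, the profile converges to $\varphi$ in $L^1$, and $B_x\to\beta$;
3. $\widetilde\Pr_x(E)\to1$ and $\Pr(E\mid do(x))\to e^{-\beta}$.

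Consequently, the divergence between the two outcome distributions tends to $\beta$.

For a constant profile $\bar d$, an outcome that is almost certain among those who received $x$ can have probability $p^{\bar d}$ under $do(x)$. By Theorem 1, it cannot be lower in the limit. This interpolates between exact identification at $\bar d=0$ and the natural bound $p$ at $\bar d=1$.

## 4 Filling the ball when considering the size of the clusters

Theorem 2 reaches the boundary of the ball in one direction, using nearly degenerate distributions. One might hope that the identified set is much smaller when treatment and feedback parents are almost independent in a uniform sense. One might also hope that the effect lies between the estimates obtained with and without adjustment for the feedback parents. Both hopes fail for large clusters.

**Theorem 3 (The identified set can fill the ball).** Suppose that $\mathcal G^c$ satisfies Assumption 1 and has a feedback loop $C\rightleftarrows A$, with directed self-loops at $C$ and $A$. Let $a$ be a positive distribution on a finite set with at least two points, and let $s,\varepsilon>0$.

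There is a constant $c$ such that, for all sufficiently large $N$, there are a positive distribution $\Pr$, a treatment value $x$, and a variable $T$ in an outcome cluster with the following properties.

1. Apart from constants, the treatment consists of at most $N$ binary variables, all in $C$. The preceding components are constant, and $\Pr(x)\ge2^{-N}$. For all values $r$ of the feedback parents and all $x'$,
$$
\Big|\frac{\Pr(r\mid x')}{\Pr(r\mid x)}-1\Big|\le\frac{c}{\sqrt N}.
$$
2. $B_x\le s$, and the law of $T$ under $\widetilde\Pr_x$ is within $\varepsilon$ of $a$ in total variation.
3. For every $b$ with $\mathrm{KL}(a\|b)\le s$, some compatible model inducing $\Pr$ satisfies $\mathrm{TV}\big(\Pr(T=\cdot\mid do(x)),\,b\big)\le\varepsilon$.

All the models in item 3 induce the same observational distribution. For these distributions, the identified set of $T$ is therefore the ball of Theorem 1 up to the stated errors, and no other use of the data can do better. By item 1, adjusting and not adjusting for the feedback parents give answers that differ by $O(N^{-1/2})$.

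The order $N^{-1/2}$ cannot be lowered.

**Corollary 1.** Under Assumption 1, suppose there is one treatment cluster, lying in $\mathbb S_k$. Suppose that, for all $w_k$, $r_k$ and $x'$,
$$
\Pr(x\mid w_k)\ge2^{-N}\qquad\text{and}\qquad\Big|\frac{\Pr(r_k\mid x',w_k)}{\Pr(r_k\mid x,w_k)}-1\Big|\le\delta\le\frac12 .
$$
Then every compatible model satisfies $\mathrm{TV}\big(\Pr(\cdot\mid do(x)),\widetilde\Pr_x\big)\le\frac12\delta\sqrt N$.

Thus, for treatment values of probability at least $2^{-N}$, the cycle is harmless when $\delta\sqrt N\to0$. Once $\delta\sqrt N$ is a large enough constant, a cycle of length two with self-loops can move the outcome distribution close to any prescribed positive distribution.

## 5 Conclusion and discussion

For sequentially unconfounded treatments, the cost of a cycle created by clustering is governed by two observable quantities. One is the association between the treatment and its feedback parents, and the other is the logarithm of the rarity of the treatment value. Together they give a bound that holds for every cluster size and every causal order. Under the conditions of Theorems 2 and 3, that bound cannot be improved.

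The results have three limitations. First, they do not cover treatments that violate Assumption 1, such as a front-door graph whose mediator lies on a cycle. Second, optimality holds in the senses stated in Theorems 2 and 3. A particular distribution may have a much smaller identified set, and we do not claim that a longer feedback loop always prevents point identification. Third, these are population bounds. Estimating the profile for high-dimensional clusters is a separate statistical problem.

## A Appendix

### A.1 Useful properties

The first property is the g-formula of Robins (1986), derived through the factorization of Tian and Pearl (2002). Fix a compatible model. Order its variables topologically, with those of $\mathbb S_1$ first, then those of $\mathbb S_2$, and so on. Let $X_{k,1},X_{k,2},\dots$ be the variables of $\mathbb X_k$ in this order. Let $\mathbb R_{k,t}$ be the variables of $\mathbb R_k$ that precede $X_{k,t}$.

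**Property 1.** Under Assumption 1, for every configuration $v=(x,u_1,\dots,u_m)$,
$$
\Pr(u_1,\dots,u_m\mid do(x))=\frac{\Pr(v)}{\prod_k q_k},\qquad
q_k=\prod_t\Pr(x_{k,t}\mid x_{k,<t},r_{k,t},w_k).
$$

*Proof.* For $H\subseteq\mathbb V$, let $Q[H]$ be the probability that all structural equations of $H$ hold at the configuration $v$. It is at least $\Pr(v)>0$, and it depends only on the values of $H$ and of its parents. It factorizes over any partition of $H$ that no bidirected edge crosses. For an initial segment $H$ of the order, it equals the marginal probability of $v_H$. Finally, $Q[\mathbb V\setminus\mathbb X]$ is the interventional probability in the statement.

Let $V$ be a variable of $\mathbb S_k$, and let $H$ be the set of its predecessors. Let $D$ be the bidirected component of $V$ in $H\cup\{V\}$. Factorization gives
$$
\Pr(v_V\mid v_H)=\frac{Q[D]}{Q[D\setminus\{V\}]}.\tag{2}
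$$
If $V\notin\mathbb X$, Assumption 1 gives $D\cap\mathbb X=\emptyset$. The right side of (2) then also equals $Q[(H\cup\{V\})\setminus\mathbb X]/Q[H\setminus\mathbb X]$. Multiplying over $V\notin\mathbb X$ yields
$$
Q[\mathbb V\setminus\mathbb X]=\prod_{V\notin\mathbb X}\Pr(v_V\mid v_H).
$$

If $V=X_{k,t}$, Assumption 1 gives $D\cap\mathbb U_k=\emptyset$. So (2) depends only on $w_k$, $x_{k,\le t}$ and $r_{k,t}$, and it equals $\Pr(x_{k,t}\mid x_{k,<t},r_{k,t},w_k)$. The chain rule completes the proof. ∎

The next property is the main step. With a single treatment variable, it is related to classical comparisons between Kullback–Leibler and Hellinger divergences (Birgé and Massart, 1998). The use of Cauchy–Schwarz in (4) is the familiar variational bound for the fidelity (Alberti, 1983). What matters here is that nothing is lost as the number of steps grows.

**Property 2.** Let $\Pr$ be a positive distribution of $(\mathbb X,\mathbb R)$, with $\mathbb X=(X_1,\dots,X_n)$. Let $\mathbb R_1,\dots,\mathbb R_n$ be any subvectors of $\mathbb R$. Put $q(r)=\prod_t\Pr(x_t\mid x_{<t},r_t)$, $\mu=\Pr(\cdot\mid x)$ and $p=\Pr(x)$. Then
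$$
\sum_r\mu(r)\log\frac{q(r)}p\le B .
$$

*Proof.* Let $m_t=\Pr(x_{\le t})$, so that $m_0=1$ and $m_n=p$. Then
$$
\log\frac{q(r)}p=\sum_t\log\frac{\Pr(r_t\mid x_{\le t})}{\Pr(r_t\mid x_{<t})}.\tag{3}
$$
Terms with $m_t=m_{t-1}$ vanish. For any other $t$, let $D_t$ be the event that $\mathbb X$ first differs from $x$ at position $t$, and put $\nu(r_t)=\Pr(r_t\mid D_t)$. For $z\in[m_t,m_{t-1}]$, define a probability distribution on the values of $\mathbb R_t$ by
$$
\lambda_z(r_t)=\frac{\Pr(x_{\le t},r_t)+(z-m_t)\,\nu(r_t)}{z}.
$$
At $z=m_t$ it equals $\Pr(r_t\mid x_{\le t})$, and at $z=m_{t-1}$ it equals $\Pr(r_t\mid x_{<t})$. Moreover, $\partial_z\log\lambda_z=(\nu/\lambda_z-1)/z$. The $\mu$-expectation of the $t$-th term of (3) is therefore
$$
\int_{m_t}^{m_{t-1}}\Big(1-\sum_{r_t}\frac{\mu(r_t)\nu(r_t)}{\lambda_z(r_t)}\Big)\frac{dz}z .
$$

For each treatment value $x'$, two applications of Cauchy–Schwarz give
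$$
\sum_{r_t}\frac{\mu(r_t)\Pr(r_t\mid x')}{\lambda_z(r_t)}
\ge\Big(\sum_{r_t}\sqrt{\mu(r_t)\Pr(r_t\mid x')}\Big)^2
\ge1-d(x').\tag{4}
$$
The first uses $\sum\lambda_z=1$. The second says that marginalizing can only increase $\sum\sqrt{\mu\Pr(\cdot\mid x')}$.

The distribution $\nu$ is the average of $\Pr(\cdot\mid x')$ with weights $\Pr(x'\mid D_t)$. Hence the left side of the claim is at most $\int_p^1g(z)\,dz/z$, where $g=\mathrm E[d(\mathbb X)\mid D_t]$ on $[m_t,m_{t-1})$.

It remains to compare $g$ with the profile. For $y\in[p,1]$, we can write
$$
\int_p^yg=\sum_{x'\ne x}\omega(x')\Pr(x')\,d(x'),
$$
with weights $\omega(x')\in[0,1]$ satisfying $\sum\omega(x')\Pr(x')=y-p$. Such a sum is largest when the weights are placed on the largest dissimilarities. Thus $\int_p^yg\le\int_p^y\varphi$. Since $1/z=1+\int_z^1y^{-2}dy$, we conclude that
$$
\int_p^1\frac{g(z)}z\,dz=\int_p^1g+\int_p^1\frac1{y^2}\Big(\int_p^yg\Big)dy\le\int_p^1\frac{\varphi(z)}z\,dz=B.\qquad∎
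$$

**Property 3.** If $\Pr(\cdot\mid x')=\mu\,(1+G)$, where $\mu=\Pr(\cdot\mid x)$ and $|G|\le\delta<1$, then
$$
d(x')\le\frac{\mathrm E_\mu G^2}{4(1-\delta)}.
$$

*Proof.* Since $\mathrm E_\mu G=0$, we have $d(x')=\mathrm{Var}_\mu\sqrt{1+G}$. This is at most $\mathrm E_\mu(\sqrt{1+G}-1)^2=\mathrm E_\mu\big[G^2/(1+\sqrt{1+G})^2\big]$. The denominator is at least $4(1-\delta)$. ∎

The last property reveals a random label through weak signals, as in stochastic localization (Eldan, 2013). We tune the signals so that every step carries the same amount of information.

**Property 4.** Let $a\ne b$ be positive distributions on a finite set. Put $\ell=b/a$, $\ell_1=\max\ell$ and $K=\mathrm{KL}(a\|b)$, and let $0<\theta<1$. There is a constant $c_0$ such that, for all large $n$, there are $T\sim a$ and signals $S_1,\dots,S_n\in\{-1,1\}$, with a positive joint law, such that
$$
\Lambda_t=\mathrm E[\ell(T)\mid S_{\le t}],\qquad \xi_t=\Lambda_t/\Lambda_{t-1}-1
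$$
satisfy
$$
|\xi_t|\le\frac{c_0}{\sqrt n},\qquad
\mathrm E\,\xi_t^2=\frac{2\theta K}n,\qquad
\frac12\mathrm E|\Lambda_n-\ell(T)|\le\ell_1\sqrt{\frac{(1-\theta)K}2}+o(1).
$$

*Proof.* Put $\ell_0=\min\ell$, $V_t=\mathrm{Var}(\ell(T)\mid S_{\le t})$ and $\Delta_t=\mathrm E\log(\Lambda_t/\ell(T))$. Then $\Lambda_0=1$ and $\Delta_0=K$. Taylor's formula for the logarithm gives
$$
\frac{\mathrm EV_t}{2\ell_1^2}\le\Delta_t\le\frac{\mathrm EV_t}{2\ell_0^2}.\tag{5}
$$

Given $T$ and the earlier signals, let $S_t=\pm1$ with probability $\frac12(1\pm\eta_t\ell(T)/\ell_1)$, where $\eta_t\in[0,\frac12]$ is deterministic. Bayes' rule gives
$$
\Lambda_t-\Lambda_{t-1}=\frac{S_t\eta_tV_{t-1}}{\ell_1+S_t\eta_t\Lambda_{t-1}}.
$$
Hence $c_1\eta_tV_{t-1}\le|\xi_t|\le c_2\eta_t$, with $c_1=2/(3\ell_1^2)$ and $c_2=2\ell_1/\ell_0$. Set $v_0=\ell_0^2(1-\theta)K$ and $c_0=c_2\sqrt{2\theta K}/(c_1v_0)$.

We choose the $\eta_t$ inductively. Suppose the first two conclusions hold before step $t$. Since $\mathrm E\,\xi_i=0$,
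$$
\Delta_{t-1}=K+\sum_{i<t}\mathrm E\log(1+\xi_i)=K-\frac{(t-1)\theta K}n\big(1+O(n^{-1/2})\big),\tag{6}
$$
uniformly in $t$. For large $n$ this is at least $(1-\theta)K/2$, so (5) gives $\mathrm EV_{t-1}\ge v_0$. Therefore $\mathrm E\,\xi_t^2\ge c_1^2\eta_t^2v_0^2$.

The quantity $\mathrm E\,\xi_t^2$ is continuous in $\eta_t$ and vanishes at zero. So some $\eta_t\le\sqrt{2\theta K/n}/(c_1v_0)$ makes it equal to $2\theta K/n$. For large $n$ this $\eta_t$ is at most $\frac12$, and it gives $|\xi_t|\le c_0/\sqrt n$. This completes the induction.

Finally, (6) gives $\Delta_n\to(1-\theta)K$. By (5), $\frac12\mathrm E|\Lambda_n-\ell(T)|\le\frac12\sqrt{\mathrm EV_n}\le\ell_1\sqrt{\Delta_n/2}$. ∎

### A.2 Proof of Theorem 1 and Corollary 1

By the chain rule, $\widetilde\Pr_x(u_1,\dots,u_m)=\Pr(v)/\prod_k\Pr(x_k\mid w_k)$. Property 1 therefore gives
$$
\mathrm{KL}\big(\widetilde\Pr_x\,\big\|\,\Pr(\cdot\mid do(x))\big)=\sum_k\mathrm E_{\widetilde\Pr_x}\log\frac{q_k}{\Pr(x_k\mid w_k)} .
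$$
The $k$-th integrand depends only on $(w_k,r_k)$. Under $\widetilde\Pr_x$, the conditional law of $\mathbb R_k$ given $w_k$ is $\Pr(\cdot\mid x_k,w_k)$. Property 2, applied to $\Pr(\cdot\mid w_k)$, bounds the conditional expectation of the integrand by $B_k(w_k)$. Averaging over $w_k$ and summing over $k$ gives $B_x$.

Marginalization does not increase the divergence, and Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ gives the statement about events.

Under the hypotheses of Corollary 1, Property 3 gives $\bar d\le\delta^2/2$ for every $w_k$. By (1), $B_x\le\frac12\delta^2N\log2$. Pinsker's inequality gives the result. ∎

### A.3 Proof of Proposition 1

Let $C$ be the treatment cluster and $\mathbb S_k$ its component. Let $D$ be the set of non-treatment clusters with a directed path to an outcome that avoids $C$. We show that an SC-hedge and a feedback loop each exist exactly when $D$ meets $\mathbb S_k$.

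An SC-hedge is bidirected-connected and contains $C$, so it lies in $\mathbb S_k$. Its roots lie in $D$. If $D$ meets $\mathbb S_k$, take a shortest directed path from $C$ to $D\cap\mathbb S_k$. Its second vertex $A_1$ lies in $D\cap\mathbb S_k$, and a shortest path from $A_1$ back to $C$ completes a feedback loop. Given a feedback loop, the edge $C\to A_1$, the added edge $C\leftrightarrow A_1$, and the subforest $\{A_1\}$ form an SC-hedge.

Now suppose that $D$ misses $\mathbb S_k$. Then $D$ is a union of components, it contains the outcomes, and its parents lie in $D\cup\{C\}$. By Property 1, both $\widetilde\Pr_x$ and $\Pr(\cdot\mid do(x))$ are products of normalized kernels, one per component, and they differ only in the kernel of $\mathbb S_k$. By (2), the kernel of each component in $D$ depends only on that component and its parents. Summing out the other components, from last to first, leaves the same distribution on $D$ in both cases. ∎

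### A.4 Proof of Theorem 2

Fix $n$. Put $\alpha=(1-p)/n$, $m_t=1-t\alpha$ and $d_t=\varphi(m_t)$. Generate binary variables in the order $R_1,X_1,\dots,R_n,X_n$, using independent noises:

- If $X_1=\dots=X_{t-1}=1$, then $R_t=1$ with probability $d_t\alpha/m_{t-1}$. Otherwise $R_t=0$.
- If $R_t=1$, then $X_t=0$. Otherwise $X_t=1$ with probability $m_t/(m_{t-1}-d_t\alpha)$.

Let $x=(1,\dots,1)$, and let $E$ be the event that every $R_t$ is zero. By induction, $\Pr(X_1=\dots=X_t=1)=m_t$. Hence $\Pr(x)=p$, and $\Pr(E\mid x)=1$.

The first zero of the treatment occurs at position $t$ with probability $\alpha$. Given this, $E$ has probability $1-d_t$, and the later treatment variables are independent of $(R_1,\dots,R_n)$. So every $x'$ of positive probability with first zero at $t$ has $d(x')=d_t$. The profile equals $\varphi(m_t)$ on $[m_t,m_{t-1})$, and it converges to $\varphi$ in $L^1$. Meanwhile,
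$$
\Pr(E\mid do(x))=\prod_{t=1}^n\Big(1-\frac{d_t\alpha}{m_{t-1}}\Big)\longrightarrow\exp\Big(-\int_p^1\frac{\varphi(z)}z\,dz\Big)=e^{-\beta}.
$$

We now place this model in $\mathcal G^c$. Put the $X_t$ in $C$ and the $R_t$ in $A_1$. Immediately after each $R_t$, create successive copies of it in $A_2,\dots,A_l$, and let $X_t$ read the last copy. Also create successive copies along the path from $A_1$ to an outcome cluster, and define $E$ through the copies in that cluster. Make all other variables constant.

Every edge used is allowed by $\mathcal G^c$. The feedback parents determine $(R_1,\dots,R_n)$ and are determined by it, so the profile is unchanged. Item 1 holds, and therefore $\widetilde\Pr_x=\Pr(\cdot\mid x)$.

To obtain positivity, replace the output of each nonconstant mechanism by a fair coin with probability $\gamma$. For fixed $n$, let $\gamma\to0$. The observational and interventional distributions converge to those above. Dissimilarities converge for treatment values of positive limiting probability, and the other values have vanishing total mass. Thus the profile converges in $L^1$, and the radius converges as well. Taking $\gamma$ small enough for each $n$ proves items 2 and 3.

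By item 3, the divergence between the laws of the indicator of $E$ tends to $\beta$. The divergence between the outcome distributions lies between this quantity and $B_x$, so it also tends to $\beta$. ∎

### A.5 Proof of Theorem 3

The construction provides one block of signals and one block of treatment variables for each target $b$. A causal order that interleaves the two blocks of a given target then produces that target.

**Step 1: constants.** The ball $\{b:\mathrm{KL}(a\|b)\le s\}$ is compact and consists of positive distributions. Choose points $b_1,\dots,b_J\ne a$ in it such that every point of the ball is within $\varepsilon/3$ of one of them in total variation. Put $K_j=\mathrm{KL}(a\|b_j)$. Choose $\theta\in(0,1)$ so that, for all $j$,
$$
\max(b_j/a)\,\sqrt{(1-\theta)K_j/2}<\varepsilon/3 .
$$
Since $2\log\frac1{1-h}\sim h(2-h)$ as $h\to0$, we can choose $h\in(0,\frac12]$ with
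$$
2\theta\log\frac1{1-h}<h(2-h).\tag{7}
$$
Set $n=\lfloor N/J\rfloor-1$. All these constants except $n$ are independent of $N$.

**Step 2: the variables of $A$.** Let $T_0\sim a$. For each $j$, generate signals $S^j_1,\dots,S^j_n$ by Property 4 for the pair $(a,b_j)$, independently across $j$ given $T_0$. Write $\Lambda_t^j$ and $\xi_t^j$ for the associated variables. Let $\mu$ be the joint law of $T_0$ and all the signals. Expectations below are under $\mu$.

Define $Z_0^j=0$ and
$$
1+Z_t^j=\big(1+(1-h)Z_{t-1}^j\big)(1+\xi_t^j).\tag{8}
$$
Then $Z_t^j$ is a function of $S^j_{\le t}$. It satisfies $\mathrm E[Z_t^j\mid S^j_{<t}]=(1-h)Z^j_{t-1}$, so it has mean zero.

Let $\zeta=2c_0/(h\sqrt n)$, where $c_0$ is the largest of the $J$ constants of Property 4. Take $n$ large enough that $\zeta<\frac12$. Induction on (8) gives $|Z_t^j|\le\zeta$. Since $\xi_t^j$ has conditional mean zero,
$$
\mathrm E(Z_t^j)^2\le(1-h)^2\,\mathrm E(Z^j_{t-1})^2+(1+\zeta)^2\,\frac{2\theta s}n ,
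$$
and hence
$$
\mathrm E(Z_t^j)^2\le\frac{2\theta s\,(1+\zeta)^2}{n\,h(2-h)}.\tag{9}
$$

**Step 3: the observational distribution.** Put $m_t=m_0(1-h)^t$ for $t<n$, and $p=m_n=m_{n-1}/2$. Determine $m_0$ by $p+J(m_0-p)=1$, so that $1/J\le m_0\le1$. Put $\kappa_t=2-h$ for $t<n$, and $\kappa_n=2$.

Draw an index $I$, and then the variables of $A$, as follows:

- With probability $p$, set $I=0$ and draw the variables of $A$ from $\mu$.
- For each $j\le J$ and $1\le t\le n$, with probability $m_{t-1}-m_t$, set $I=(j,t)$ and draw them from $\mu\,(1+\kappa_tZ_t^j)$.

The treatment variables are $X_t^j$, for $j\le J$ and $0\le t\le n$. Set $X_t^j=1$ if $I=0$ or $I=(j,i)$ with $i>t$, and $X^j_t=0$ otherwise. There are $J(n+1)\le N$ of them, and they determine $I$. Let $x$ be the all-ones value, which corresponds to $I=0$. Call the resulting law $P_0$.

For small $\gamma>0$, let $P_\gamma$ be the mixture of $P_0$, with weight $1-\gamma$, and the product of the uniform treatment law with $\mu$, with weight $\gamma$. This distribution is positive, and $P_\gamma(\cdot\mid x)=\mu$. Every other conditional law has the form $\mu(1+\kappa Z_t^j)$ with $0\le\kappa\le2$. The density ratios in item 1 are therefore within $2\zeta=O(N^{-1/2})$ of one. For $\gamma\le\frac12$,
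$$
P_\gamma(x)\ge\frac p2\ge\frac{(1-h)^{n-1}}{4J}\ge2^{-J(n+1)}\ge2^{-N}.
$$

By (1), Property 3 and (9), the radius is at most
$$
\frac{2\theta s\,(1+\zeta)^2}{n\,h(2-h)(1-2\zeta)}\Big((n-1)\log\frac1{1-h}+\log(4J)\Big).
$$
By (7), this is less than $s$ for large $n$.

**Step 4: one causal order for each target.** Fix $j$. Order the variables as
$$
X_0^j,\ S_1^j,\ X_1^j,\ \dots,\ S_n^j,\ X_n^j,
$$
followed by the other treatment variables, the other signals, and $T_0$. Generate each variable from its conditional law under $P_\gamma$ given its predecessors, using independent noises. This model induces $P_\gamma$. It uses only the two edges of $C\rightleftarrows A$ and the two self-loops.

The law of the variables of $A$ under $do(x)$ is the product of their conditional laws, with the treatments set to one. Every conditioning event in this product has positive probability under $P_0$. The product is therefore continuous at $\gamma=0$, and we compute it there. We drop the superscript $j$.

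Write $P_0(X_0=\dots=X_{t-1}=1,\ s_{\le t})=\mu(s_{\le t})\,H_t$. We claim that
$$
H_t=m_{t-1}(1+Z_t).\tag{10}
$$
For $t=n$, we have $H_n=p+p(1+2Z_n)=m_{n-1}(1+Z_n)$. For $t<n$, separate the case $I=(j,t)$ from the others and use backward induction:
$$
\begin{aligned}
H_t&=h\,m_{t-1}\big(1+(2-h)Z_t\big)+\mathrm E[H_{t+1}\mid S_{\le t}]\\
&=h\,m_{t-1}\big(1+(2-h)Z_t\big)+(1-h)\,m_{t-1}\big(1+(1-h)Z_t\big)\\
&=m_{t-1}(1+Z_t).
\end{aligned}
$$
The last equality holds because $h(2-h)+(1-h)^2=1$. This proves (10).

By (10) and (8), the conditional law of $S_t$, given the earlier signals and that the earlier treatments equal one, is
$$
\mu(s_t\mid s_{<t})\,\frac{1+Z_t}{1+(1-h)Z_{t-1}}=\mu(s_t\mid s_{<t})\,(1+\xi_t).
$$
Once $X_n=1$, we know that $I=0$. The remaining variables of $A$ then follow their conditional law under $\mu$. The interventional law is thus
$$
\mu\prod_{t=1}^n(1+\xi_t^j)=\mu\,\Lambda_n^j .
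$$

Under $\mu\cdot(b_j/a)(T_0)$, the variable $T_0$ has law $b_j$. By Property 4 and the choice of $\theta$, its law under $\mu\Lambda_n^j$ is within $\varepsilon/3$ of $b_j$ for large $n$.

**Step 5: the outcome.** If $A$ is an outcome cluster, take $T=T_0$. Otherwise, pass $T_0$ along the path from $A$ to an outcome cluster by successive copies, each replaced by a uniform value with probability $\gamma$. Let $T$ be the last copy. Make all remaining variables constant.

The copies are generated last and by the same channel in all $J$ models. These models therefore still induce one positive distribution. The density ratios and the radius are unchanged, even if some copies are feedback parents. Also $\widetilde\Pr_x=\Pr(\cdot\mid x)$, under which $T_0$ has law $a$.

For each large $N$, take $\gamma$ small enough that the perturbations change the no-feedback law of $T$, and each of its $J$ interventional laws, by at most $\varepsilon/3$. Step 3 gives items 1 and 2. Steps 1 and 4 give item 3. ∎
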